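# Sharp limits for the blind deconvolution property of Potts-type functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinmann, Storath and Demaret showed that minimizing the $L^1$-Potts functional recovers a step signal exactly from mildly blurred data, without knowledge of the kernel. We determine how much blur this mechanism tolerates. We consider noise-free univariate data and symmetric probability kernels of support radius $\kappa$ which are positive near the origin. We ask for recovery of all signals, on intervals of any length, whose plateaus have length at least $l$ and whose jump heights lie in a range $[h,qh]$. The known sufficient condition is $\kappa/l\le 1/(16q+2)$.

We show that the exact threshold is $1/(2q+4)$ and that no convex data term improves it. Nondecreasing penalties on the jump heights raise it to $1/(2\log_2q+O(1))$, a value which we compute exactly, and nonconvex data terms raise it to $1/6$. No regularizer at all, combined with a continuous pointwise loss of the residual, gets past $1/4$. This barrier is reached, for every $q$, by an $L^1$ fit with a minimal plateau length and a *negative* total variation term. For unimodal kernels the same functional reaches $1/2$. Beyond $1/2$ the data no longer determine the signal if $q>1$.

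## 1. Introduction

This paper concerns the $L^1$-Potts functional
$$
P_\gamma(u)=\gamma\,J(u)+\|u-f\|_1, \tag{1.1}
$$
where $u$ is a step function, $J(u)$ is its number of jumps and $\gamma>0$. Although (1.1) contains no blurring operator, it can undo a blur. Let $f=K*g$, where $g$ has minimal plateau length $l$, smallest jump height $h$ and largest jump height $H$, and where $K$ is a symmetric probability kernel supported in $[-\kappa,\kappa]$ and positive near $0$. Weinmann, Storath and Demaret [1, Section 4] proved that $g$ is the unique minimizer of $P_\gamma$ whenever
$$
2H\kappa\le\gamma\le\tfrac12hl-(h+6H)\kappa . \tag{1.2}
$$
In terms of the *contrast* $q=H/h$, such a $\gamma$ exists if $\kappa\le l/(16q+2)$. We ask how far this can be improved, first for (1.1) itself and then for any functional built in the same way.

To our knowledge, (1.2) has not been improved, and no matching obstruction has been given. Later work on (1.1) provides faster solvers [2] and treats known blurring operators [3]. The closest related results are those of Choksi and van Gennip [4], who give sufficient conditions for the exact recovery of blurred bar codes by total variation (TV) minimization. There the two signal values are known in advance, which permits wider kernels than are possible here. Perrone and Favaro [5] show that, under suitable conditions, TV denoising turns a step blurred by a three-tap kernel into a sharp step of reduced height.

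We use the following setting. Signals live on an interval $[0,T]$ and are extended by constants before convolution. A *plateau* is a maximal interval of constancy. We write $\mathrm{PC}_l$ for the step functions whose plateaus, including the outer two, have length at least $l$. The class $\mathcal G$ consists of those members of $\mathrm{PC}_l$ whose jump heights lie in $[h,H]$.

The class $\mathcal K(\kappa)$ consists of the even, nonnegative, integrable kernels of mass one which vanish outside $[-\kappa,\kappa]$ and are positive near $0$. The subclass $\mathcal U(\kappa)$ of *unimodal* kernels consists of those which are nonincreasing on $(0,\infty)$. It contains moving averages and truncated Gaussians.

We compare functionals of the form
$$
R(u)+\int_0^T\rho(u-f)\,\mathrm dx . \tag{1.3}
$$
The *regularizer* $R$ maps step functions to $(-\infty,\infty]$, is not identically $\infty$, and does not depend on $f$. The *loss* $\rho$ is continuous, with $\rho(0)=0$ and $\rho>0$ elsewhere. Both may be tuned to $l,h,H,\kappa$ and $T$.

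A class of functionals *admits* the radius $\kappa$ if, for every $T$, one of its members has $g$ as its unique minimizer for all data $f=K*g$ with $g\in\mathcal G$ and $K\in\mathcal K(\kappa)$. Its *threshold* is the supremum of the admitted ratios $\kappa/l$. By rescaling, long intervals correspond to small $l$ on the interval $[0,1]$ used in [1].

Our contributions are (i) the exact recovery range of (1.1), (ii) the exact thresholds for general jump penalties and losses, and (iii) a barrier for all functionals (1.3), together with a functional which reaches it. With
$$
L(q)=\min_{k=0,1,2,\dots}\big(k+2^{-k}q\big),\qquad \log_2q\le L(q)\le\log_2q+1,
$$
the thresholds are as follows.

| Regularizer | Best convex loss | Best loss |
|---|---|---|
| multiple of the number of jumps | $1/(2q+4)$ | $1/6$ |
| sum of a nonnegative, nondecreasing function of the jump heights | $1/(2L(q)+4)$ | $1/6$ |
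| arbitrary | $1/4$ | $1/4$ |

In every row, the $L^1$ data term is optimal among the convex ones. All upper bounds remain valid if $g$ is only required to be one of the minimizers.

Contribution (i) is Theorem 3.1. The exact replacement for (1.2) is $H\kappa\le\gamma\le\frac12hl-2h\kappa$. For unimodal kernels, the threshold of (1.1) is $\min\{1/4,\,2/(q+4)\}$. The loss of a factor of order $q$ is therefore a property of the functional, and it occurs even for moving averages.

Contribution (ii) consists of Theorems 4.2 and 4.3. With a convex loss, no penalty from the second row removes the dependence on the contrast, but an explicit concave penalty makes it logarithmic. Among these functionals, (1.1) is optimal precisely when $q\le2$.

Contribution (iii) is the subject of Section 5. Two interlaced staircases defeat every regularizer once $\kappa>l/4$ (Theorem 5.1), although the data determine the signal up to $\kappa=l/2$ (Theorem 5.3). The functional
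$$
A_c(u)=\|u-f\|_1-c\,\mathrm{TV}(u),\qquad u\in\mathrm{PC}_l, \tag{1.4}
$$
with $c$ close enough to $l/2$ from below, recovers every $g\in\mathrm{PC}_l$ if $\kappa<l/4$. For unimodal kernels it does so if $\kappa<l/2$, which for $q>1$ is the threshold of any method (Theorems 5.2 and 5.3).

Our tools are classical: the duality behind the Kantorovich–Rubinstein formula [6], and the two-point case of cyclic monotonicity [7]. The idea of examining neighborhoods of the true jumps comes from [1]. Sharpening by reversing the sign of a smoothing term is familiar from backward diffusion [8], but we know of no earlier recovery theorem for (1.4).

## 2. Cells, test functions and competitors

In this section we reduce the problem to a single jump and collect estimates in both directions. We assume $\kappa<l/2$. This is no restriction for the negative results, since the kernel classes grow with $\kappa$.

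### 2.1. Reduction to a single jump

Let $g\in\mathrm{PC}_l$ have signed jumps $a_i$ at the points $t_i$, and let $f=K*g$. Then
$$
f'=\sum\nolimits_i a_iK(\cdot-t_i),
$$
and $f=g$ at distance more than $\kappa$ from the $t_i$. The *cells* $(t_i-l/2,\,t_i+l/2)$ are disjoint. After a translation, the addition of a constant and possibly the reflection $x\mapsto-x$, each cell takes the form
$$
C=(-l/2,l/2),\qquad g=a\mathbf 1_{x>0},\qquad f=aF,\qquad F(x)=\int_{-\infty}^xK,
$$
with $a=|a_i|$. By Fubini's theorem,
$$
\|g-f\|_{L^1(C)}=am,\qquad\text{where } m=\int|x|K(x)\,\mathrm dx<\kappa. \tag{2.1}
$$

Let $B_r=\frac1{2r}\mathbf 1_{[-r,r]}$ be the moving average of radius $r$. By the layer cake formula, each $K\in\mathcal U(\kappa)$ is a mixture of the $B_r$ with $0<r\le\kappa$. Since $B_r$ has $m=r/2$, unimodal kernels satisfy $m\le\kappa/2$.

For $\psi:(0,\infty)\to[0,\infty)$ and a step function $u$ with signed jumps $\nu_j$, put
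$$
P(u)=\sum\nolimits_j\psi(|\nu_j|)+\int_0^T\rho(u-f)\,\mathrm dx. \tag{2.2}
$$
Let $P_C(u)$ be the part of (2.2) which comes from the jumps in the open cell $C$ and the integral over $C$.

**Lemma 2.1.** *If $P_C(u)\ge P_C(g)$ for all cells $C$ and all $u$, then $g$ minimizes $P$. If equality holds only when $u=g$ on $C$, the minimizer is unique.*

*Proof.* Outside the cells, $g$ has no jumps and equals $f$, so it costs nothing there. Any $u$ has nonnegative cost there, and the cost is positive unless $u=g$ almost everywhere outside the cells. ∎

### 2.2. Lower estimates for the data term

**Lemma 2.2.** *Let $I$ be a bounded open interval, let $f$ be absolutely continuous on $\overline I$, and let $u$ have jumps $\nu_j$ at the points $s_j\in I$. If $\varphi$ is $1$-Lipschitz and vanishes at the endpoints of $I$, then*
$$
\|u-f\|_{L^1(I)}\ge\int_I\varphi f'\,\mathrm dx-\sum\nolimits_j\nu_j\varphi(s_j).
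$$
*In case of equality, $u=f$ almost everywhere on $\{\varphi'=0\}$.*

*Proof.* Integration by parts shows that the right-hand side equals $\int_I(u-f)\varphi'$, and $|\varphi'|\le1$. ∎

**Lemma 2.3.** *Let $S$ be a finite, possibly empty, set whose points have mutual distances at least $l$. Put $d=\min\{c,\operatorname{dist}(\cdot,S)\}$. Assume one of the following:*

*(a) $K\in\mathcal K(\kappa)$ and $2\kappa\le c<l/2$;*

*(b) $K\in\mathcal U(\kappa)$ and $\kappa\le c<l/2$.*

*Then $\int d(x)K(x)\,\mathrm dx\ge m$, and equality implies $0\in S$.*

*Proof.* (a) We claim that $d(x)+d(-x)\ge2|x|$ for $|x|\le\kappa$. This is clear if one of the two terms equals $c$. If both are distances to the same point of $S$, it is the triangle inequality. If they are distances to different points, their sum is at least $l-2|x|\ge2|x|$. Integrating against the even function $K$ gives the assertion. If $0\notin S$, the claimed inequality is strict near $x=0$, where $K>0$.

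(b) It suffices to consider $K=B_r$ with $r\le\kappa$. For $0<y<r$, the set $\{d<y\}$ is a union of intervals of length $2y$, separated by gaps of length at least $l-2y$. If $[-r,r]$ meets two of these intervals, it contains a gap, and the intersection has measure at most $2r-(l-2y)<2y$. Otherwise the intersection has measure at most $2y$, with equality only if $\operatorname{dist}(0,S)\le r-y$. Hence
$$
\int d(x)B_r(x)\,\mathrm dx\ge\int_0^r\Big(1-\frac yr\Big)\mathrm dy=\frac r2 .
$$
If $0\notin S$, the bound on the measure is strict for all $y$ close to $r$, and so is this inequality. ∎

### 2.3. Splitting and flattening

There are two simple ways of competing with $g$ on a cell. One can *flatten* the jump, or *split* it into two halves at $\pm\sigma$, where $0<\sigma<l/2$. The data terms of the flattened, the true and the split signal are
$$
E_0(a)=\int_C\rho\big(\tfrac a2-aF\big),\qquad E_1(a)=\int_C\rho\big(a\mathbf 1_{x>0}-aF\big),
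$$
$$
E_2(a)=\int_C\rho\big(\tfrac a2\mathbf 1_{x>-\sigma}+\tfrac a2\mathbf 1_{x>\sigma}-aF\big).
$$

We evaluate them for two families of kernels. The first is
$$
K_\varepsilon=\varepsilon B_\kappa+\frac{1-\varepsilon}{2\varepsilon\kappa}\,\mathbf 1_{\{(1-\varepsilon)\kappa\le|x|\le\kappa\}}\in\mathcal K(\kappa),\qquad 0<\varepsilon<1.
$$
As $\varepsilon\to0$, its distribution function tends to $1/2$ on $(-\kappa,\kappa)$. Write $\bar\rho(t)=\rho(t)+\rho(-t)$ and take $\sigma=\kappa$. Dominated convergence gives
$$
\big(E_0(a),E_1(a),E_2(a)\big)\to\bar\rho(a/2)\cdot\big(l/2-\kappa,\ \kappa,\ 0\big). \tag{2.3}
$$
The second is the moving average $B_\kappa$. For $\rho=|\cdot|$ and $\sigma=\kappa/2$, adding areas of triangles and rectangles gives
$$
\big(E_0(a),E_1(a),E_2(a)\big)=a\cdot\big(l/2-\kappa/2,\ \kappa/2,\ \kappa/4\big). \tag{2.4}
$$

**Lemma 2.4.** *Let $T=(N+1)l$ with an integer $N\ge1$, and fix $K\in\mathcal K(\kappa)$. If every $g\in\mathcal G$ minimizes (2.2) for the data $K*g$, then*
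$$
\psi(a)+E_1(a)\le2\psi(a/2)+E_2(a)\qquad(h\le a\le H), \tag{2.5}
$$
$$
\psi(h)+E_1(h)\le E_0(h)+\frac lN\,\bar\rho(h/2). \tag{2.6}
$$

*Proof.* For (2.5), compare a signal having a single jump of height $a$ with its split version. For (2.6), let $g$ alternate between $0$ and $h$, with jumps at $l,2l,\dots,Nl$. Its cost is $N(\psi(h)+E_1(h))$. The constant $h/2$ costs $NE_0(h)$ on the cells, and at most $l\bar\rho(h/2)$ on the two remaining intervals of length $l/2$. ∎

## 3. The exact recovery range of the $L^1$-Potts functional

For (1.1), splitting and flattening are the only obstructions, apart from one additional effect for unimodal kernels.

**Theorem 3.1.** *Let $\kappa,\gamma>0$, and consider $P_\gamma$ with data $f=K*g$.*

*(i) The signal $g$ is a minimizer for all $T$, all $g\in\mathcal G$ and all $K\in\mathcal K(\kappa)$ if and only if*
$$
H\kappa\le\gamma\le h\,(l/2-2\kappa). \tag{3.1}
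$$
*It is then the only minimizer.*

*(ii) The signal $g$ is a minimizer for all $T$, all $g\in\mathcal G$ and all $K\in\mathcal U(\kappa)$ if and only if*
$$
\kappa\le l/4\qquad\text{and}\qquad H\kappa/4\le\gamma\le h\,(l/2-\kappa). \tag{3.2}
$$
*It is the only minimizer if both inequalities for $\gamma$ are strict.*

*(iii) If $\kappa>l/(2q+4)$, there are a signal $g\in\mathcal G$ and a kernel $K\in\mathcal K(\kappa)$ such that $g$ is a minimizer for no $\gamma>0$. The signal has minimal plateau length exactly $l$ and extreme jump heights exactly $h$ and $H$. If $\kappa>\min\{l/4,\,2l/(q+4)\}$, the kernel can be taken to be a moving average.*

*Proof.* We first prove sufficiency in (i) and (ii). Note that (3.1) implies $\kappa\le l/6$. Let $u$ have the jump set $S$ in the cell $C$, and put $k=\#S$. Lemma 2.2 with $\varphi=\operatorname{dist}(\cdot,S\cup\partial C)$ yields
$$
P_C(u)-P_C(g)\ge(k-1)\gamma+a\Big(\int\varphi K-m\Big). \tag{3.3}
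$$

If $k=0$, then $\int\varphi K=l/2-m$, and the right-hand side is $a(l/2-2m)-\gamma$. It is positive in case (i) because $m<\kappa$. It is nonnegative in case (ii) because $m\le\kappa/2$.

If $k=1$, then $\varphi\ge\min\{l/2-\kappa,\operatorname{dist}(\cdot,S)\}$ on $[-\kappa,\kappa]$. Lemma 2.3 applies with $c=l/2-\kappa$ in both cases. So the right-hand side of (3.3) is nonnegative, and it is positive unless $S=\{0\}$.

If $k\ge2$, then in case (i) we have $(k-1)\gamma\ge H\kappa>am$. In case (ii), let $0<y<r\le\kappa$. The endpoints of $C$ have distance at least $r$ from $[-r,r]$, so $\{\varphi<y\}\cap[-r,r]$ has measure at most $2ky$. Thus
$$
\int\varphi B_r\ge\int_0^{r/k}\Big(1-\frac{ky}{r}\Big)\mathrm dy=\frac r{2k}.
$$
Mixing over $r$ gives $\int\varphi K\ge m/k$. Therefore
$$
a\Big(m-\int\varphi K\Big)\le\frac{H\kappa}2\cdot\frac{k-1}k\le(k-1)\frac{H\kappa}4\le(k-1)\gamma .
$$

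By Lemma 2.1, $g$ is a minimizer. Under the conditions stated for uniqueness, $P_C(u)=P_C(g)$ forces $S=\{0\}$. On each half of the cell, $f=g$ on a set of measure at least $l/2-\kappa\ge l/4$, so the value of $g$ is a median of $f$ there. A continuous function on an interval has only one median. Hence $u=g$ on $C$, and uniqueness follows.

We turn to necessity. Apply Lemma 2.4 with $\psi\equiv\gamma$ and let $N\to\infty$. With (2.3) we obtain (3.1), and with (2.4) we obtain the inequalities for $\gamma$ in (3.2).

If $\kappa>l/4$, take $K=B_r$ with $l/4<r<\min\{\kappa,l/2\}$. Consider an interior plateau of length $l$ which lies above both its neighbors. On it, $f<g$ on a set of measure $2r>l/2$, so the value of $g$ is not a median. Replacing it by the median lowers the data term and adds no jump. Thus $g$ is a minimizer for no $\gamma$.

For (iii), let $T=(N+2)l$ with $N\ge2$. Let $g$ alternate between $0$ and $h$, starting at $0$, with jumps at $l,\dots,Nl$, and let it rise by $H$ at $(N+1)l$. The preceding paragraph settles the case $\kappa>l/4$. In the remaining cases, (2.3) or (2.4) provides a kernel of the required type with
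$$
\gamma_1:=E_1(H)-E_2(H)>\gamma_0:=E_0(h)-E_1(h),\qquad\gamma_1>0 .
$$
If $\gamma<\gamma_1$, splitting the last jump lowers $P_\gamma$. If $\gamma\ge\gamma_1$, replace $g$ by $h/2$ on the union of the first $N$ cells. This removes $N$ jumps and creates two, so it changes $P_\gamma$ by at most $N\gamma_0-(N-2)\gamma_1$. This is negative for a sufficiently large $N$, chosen independently of $\gamma$. ∎

The failure in (iii) persists under discretization. For fixed $\gamma$, every accumulation point of minimizers of the discretized functionals of [1, Section 2] minimizes $P_\gamma$, as is proved there. So in the situation of (iii), no subsequence of discrete minimizers converges to $g$.

## 4. Other jump penalties and other data terms

We now consider all functionals (2.2) with a nondecreasing $\psi$. They include the Potts penalty, total variation on step functions, truncated total variation and powers of the jump heights.

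### 4.1. Convex data terms

An optimal penalty is
$$
\psi_\kappa(a)=\kappa\inf_{k=0,1,2,\dots}\big(ka+2^{-k}H\big),\qquad a\ge0. \tag{4.1}
$$
It is concave and nondecreasing, with $\psi_\kappa(0)=0$. Hence it is subadditive, and $\psi_\kappa(a)/a$ is nonincreasing. Moreover, $\psi_\kappa(h)/h=\kappa L(q)$.

**Lemma 4.1.** *Let $0<a\le H$ and $\Lambda=\psi_\kappa(a)/a$. Then*
$$
\psi_\kappa(x)\ge\Lambda x+\kappa\min\{x,a-x\}\qquad(0\le x\le a). \tag{4.2}
$$

*Proof.* Separating the index $k=0$ and shifting the others gives
$$
2\psi_\kappa(a/2)=\min\{2\kappa H,\ \psi_\kappa(a)+\kappa a\}=\psi_\kappa(a)+\kappa a,
$$
because $\psi_\kappa(a)\le\kappa H$. So (4.2) is an equality at $0$, $a/2$ and $a$. In between it follows from concavity. ∎

**Theorem 4.2.** *(i) Let $\rho$ be a convex loss, let $\psi\ge0$ be nondecreasing, and let $T=(N+1)l$ and $\kappa<l/2$. Suppose that $g$ minimizes (2.2) with data $K*g$ for all $g\in\mathcal G$ and $K\in\mathcal K(\kappa)$. Then*
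$$
\kappa\,(L(q)+2)\le l/2+l/N .
$$
*If $\psi$ is constant, the same holds with $q$ in place of $L(q)$.*

*(ii) Let $\kappa(L(q)+2)\le l/2$, $\rho=|\cdot|$ and $\psi=\psi_\kappa$. Then $g$ is the unique minimizer of (2.2) with data $K*g$ for all $T$, all $g\in\mathcal G$ and all $K\in\mathcal K(\kappa)$.*

*Proof.* (i) Put $\beta=\bar\rho(h/2)/h>0$. By convexity, $\bar\rho(a/2)\ge\beta a$ for $a\ge h$. Lemma 2.4 and (2.3) give
$$
2\psi(a/2)\ge\psi(a)+\beta\kappa a\quad(h\le a\le H),\qquad\frac{\psi(h)}h\le\beta\Big(\frac l2-2\kappa+\frac lN\Big). \tag{4.3}
$$
The first inequality at $a=H$, together with monotonicity, yields $\psi(H/2)\ge\beta\kappa H$. If $\psi$ is constant, this says that $\psi(h)/h\ge\beta\kappa q$, which proves the claim in that case.

In general, choose $k\ge0$ with $H/2\le2^kh\le H$. Divide the first inequality of (4.3) by $a$ and apply it to $a=2h,4h,\dots,2^kh$. We obtain
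$$
\frac{\psi(h)}h\ge k\beta\kappa+\frac{\psi(2^kh)}{2^kh}\ge\beta\kappa\big(k+2^{-k}q\big)\ge\beta\kappa L(q).
$$
Comparison with the second inequality of (4.3) proves (i).

(ii) We use Lemma 2.1. Since $L(q)\ge1$, we have $\kappa\le l/6$. On a cell with jump height $a$,
$$
P_C(g)=a(\Lambda+m),\qquad\text{where }\Lambda=\psi_\kappa(a)/a\le l/2-2\kappa .
$$
Let $b$ be the largest jump height of $u$ in $C$, with $b=0$ if there is no jump. Let $y$ be the sum of the other jump heights in $C$, and put $z=(a-b-y)_+$.

*Case 1: $b\le a/2$.* By (4.2), the penalty is at least $(\Lambda+\kappa)(b+y)$. Lemma 2.2 with $\varphi=\min\{l/2-\kappa,\ l/2-|x|\}$ shows that the data term is at least $(l/2-\kappa)z\ge(\Lambda+\kappa)z$. Thus $P_C(u)\ge(\Lambda+\kappa)a>P_C(g)$.

*Case 2: $b>a/2$ and $y\ge a/2$.* By subadditivity and monotonicity, the penalty alone is at least $2\psi_\kappa(a/2)=(\Lambda+\kappa)a>P_C(g)$.

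*Case 3: $b>a/2>y$.* Here $a-y-z=\min\{b,a-y\}$ lies in $(a/2,a]$. By (4.2), the penalty is at least
$$
\psi_\kappa(a-y-z)+\psi_\kappa(y)\ge\Lambda a-(\Lambda-\kappa)z+2\kappa y. \tag{4.4}
$$
Let $s$ be the position of a jump of height $b$. Put $\tau=l/2-3\kappa$ if $z>0$, and $\tau=0$ otherwise. Put $\theta=2\kappa$ if $s\ne0$, and $\theta=\kappa$ if $s=0$. We apply Lemma 2.2 with
$$
\varphi(x)=\min\big\{\tau+\min\{|x-s|,\theta\},\ l/2-|x|\big\}.
$$
On $[-\kappa,\kappa]$, the outer minimum equals its first argument. Also $0\le\varphi\le\tau+\theta$ on $C$, and $\varphi(s)\le\tau$. With $m_s=\int\min\{|x-s|,\theta\}K(x)\,\mathrm dx$, we get
$$
\|u-f\|_{L^1(C)}\ge a(\tau+m_s)-\tau b-(\tau+\theta)y=\tau z+am_s-\theta y. \tag{4.5}
$$
Since $\tau z\ge(\Lambda-\kappa)z$, adding (4.4) and (4.5) gives
$$
P_C(u)\ge a(\Lambda+m_s)+(2\kappa-\theta)y .
$$

If $s\ne0$, then $m_s>m$ by Lemma 2.3(a). If $s=0$, then $m_s=m$, and $P_C(u)\ge P_C(g)+\kappa y$. Equality $P_C(u)=P_C(g)$ therefore requires $s=0$, $y=0$ and equality in Lemma 2.2. In this situation $\varphi$ is constant on $\{\kappa<|x|<2\kappa\}$, so $u=f=g$ on that set. As $u$ jumps only at $0$, it equals $g$ on $C$. ∎

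We have $L(q)=q$ for $q\le2$ and $L(q)<q$ otherwise. So the $L^1$-Potts functional is optimal in this class exactly for contrasts up to two.

### 4.2. Nonconvex data terms

**Theorem 4.3.** *(i) Under the hypotheses of Theorem 4.2(i), but with an arbitrary loss $\rho$, we have $3\kappa\le l/2+l/N$.*

*(ii) Let $\rho(t)=|t|^p$ with $0<p\le1$, and let $\psi\equiv\gamma$ with*
$$
2\kappa\,(H/2)^p<\gamma<(l/2-\kappa)\,(h/2)^p. \tag{4.6}
$$
*Then $g$ is the unique minimizer of (2.2) with data $K*g$ for all $T$, all $g\in\mathcal G$ and all $K\in\mathcal K(\kappa)$.*

Condition (4.6) can be met if $\kappa<l/(4q^p+2)$, and this bound tends to $l/6$ as $p\to0$.

*Proof.* (i) By (2.3), (2.5) and monotonicity, $\psi(h)\ge\kappa\bar\rho(h/2)$. By (2.3) and (2.6), $\psi(h)\le(l/2-2\kappa+l/N)\bar\rho(h/2)$.

(ii) Put $M=l/2-\kappa$, so that $M>2\kappa$ by (4.6). On a cell, let $w=w(x)=aF(-x)$ for $0<x<\kappa$. Then $0\le w<a/2$ and $f(x)=a-w$. We have
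$$
P_C(g)=\gamma+2\int_0^\kappa w^p\,\mathrm dx<2\gamma,
$$
so competitors with two or more jumps in $C$ are strictly worse.

Any other competitor $u$ takes a set $V$ of at most two values on $C$. With $\delta=\operatorname{dist}(\cdot,V)^p$, its data term is at least
$$
M\big[\delta(0)+\delta(a)\big]+\int_0^\kappa\big[\delta(w)+\delta(a-w)\big]\mathrm dx. \tag{4.7}
$$

Suppose that $u$ has no jump, so $V=\{v\}$. By the symmetry of (4.7) we may assume $v\le a/2$, and then $\delta(a)\ge(h/2)^p$. Subadditivity of $t\mapsto t^p$ gives $\delta(0)+\delta(w)\ge w^p$ and $\delta(0)+\delta(a-w)\ge w^p$. Hence (4.7) is at least $M(h/2)^p+2\int_0^\kappa w^p>P_C(g)$.

Suppose that $u$ has one jump. We claim that
$$
2\delta(0)+2\delta(a)+\delta(w)+\delta(a-w)\ge2w^p .
$$
Put $e=\max\{\operatorname{dist}(0,V),\operatorname{dist}(a,V)\}$. The claim is clear if $e\ge w$. Otherwise one element of $V$ lies within $e$ of $0$ and the other within $e$ of $a$. Then $w$ and $a-w$ both have distance at least $w-e$ from $V$, and the claim follows from $(w-e)^p\ge w^p-e^p$.

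Inserting the claim into (4.7), we find
$$
P_C(u)\ge P_C(g)+(M-2\kappa)\big[\delta(0)+\delta(a)\big].
$$
Equality $P_C(u)=P_C(g)$ forces $V=\{0,a\}$, and it forces $u(x)$ to be the element of $V$ nearest to $f(x)$ for almost all $x$. This means $u=g$ on $C$. Lemma 2.1 completes the proof. ∎

Letting $N\to\infty$ in Theorems 4.2(i) and 4.3(i), and using Theorems 3.1, 4.2(ii) and 4.3(ii), we obtain the first two rows of the table.

## 5. Arbitrary regularizers

We now drop all structural assumptions on $R$. It may be nonlocal, may impose hard constraints, and may depend on positions, lengths and signs.

### 5.1. A barrier at one quarter

**Theorem 5.1.** *Let $N\ge2$ be an integer, let $T=(N+\frac32)l$, and let*
$$
\frac l4\Big(1+\frac3{2N}\Big)<\kappa<\frac l2 .
$$
*Consider the two staircases*
$$
g_1=h\sum_{i=1}^N\mathbf 1_{x>il},\qquad g_2=\frac h2+h\sum_{i=1}^N\mathbf 1_{x>(i+1/2)l},
$$
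*which belong to $\mathcal G$. For every loss $\rho$ there is $K\in\mathcal K(\kappa)$ with the following property. For every regularizer $R$, at least one $g_i$ fails to minimize (1.3) for its own data $K*g_i$.*

*Proof.* Put $D_{ij}=\int_0^T\rho(g_i-K*g_j)$. If both signals are minimizers, then $R(g_1)$ and $R(g_2)$ are finite, and
$$
R(g_1)+D_{11}\le R(g_2)+D_{21},\qquad R(g_2)+D_{22}\le R(g_1)+D_{12}.
$$
Adding these inequalities eliminates $R$:
$$
D_{11}+D_{22}\le D_{12}+D_{21}. \tag{5.1}
$$

We have $D_{11}=D_{22}=NE_1(h)$. On each cell of either staircase, the other staircase is constant and equals the mean of the two adjacent levels. Outside the cells, on a set of measure $3l/2$, we have $g_2-K*g_1=h/2$ in the one case and $g_1-K*g_2=-h/2$ in the other. Therefore
$$
D_{12}+D_{21}=2NE_0(h)+\tfrac32\,l\,\bar\rho(h/2).
$$
For $K=K_\varepsilon$, (2.3) gives
$$
D_{11}+D_{22}-D_{12}-D_{21}\ \to\ \bar\rho(h/2)\big(4N\kappa-(N+\tfrac32)l\big)>0 .
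$$
This contradicts (5.1) for small $\varepsilon$. ∎

### 5.2. Reaching the barrier with negative total variation

A short computation shows what is needed to pass $l/6$ with the $L^1$ data term. Compare a bump $g=h\mathbf 1_{(t,t+l)}$ with the lower and wider bump $u=\frac h2\mathbf 1_{(t-\kappa,\,t+l+\kappa)}$. For the data $K_\varepsilon*g$, their data terms tend to $2h\kappa$ and $h(l/2-\kappa)$, respectively. Recovery thus requires
$$
R(u)-R(g)\ge h\,(3\kappa-l/2).
$$
For $\kappa>l/6$, the regularizer must prefer the bump with the *larger* total variation.

This leads to the functional $A_c$ of (1.4). Here $\mathrm{TV}(u)$ is the sum of the jump heights, and $A_c=\infty$ outside $\mathrm{PC}_l$.

**Theorem 5.2.** *Let $g\in\mathrm{PC}_l$, with no condition on its jump heights, and let $f=K*g$. Assume one of the following:*

*(a) $K\in\mathcal K(\kappa)$ and $2\kappa\le c<l/2$;*

*(b) $K\in\mathcal U(\kappa)$ and $\kappa\le c<l/2$.*

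*Then $g$ is the unique minimizer of $A_c$.*

*Proof.* Let $u\in\mathrm{PC}_l$ have jumps $\nu_j$ at the points $s_j$. Let $S$ be the set of these points, and put $d=\min\{c,\operatorname{dist}(\cdot,S)\}$. Consider
$$
\varphi(x)=-\sum\nolimits_j\operatorname{sgn}(\nu_j)\,\big(c-|x-s_j|\big)_+ .
$$
Since $2c<l$, the summands have disjoint supports inside $(0,T)$. So $\varphi$ is $1$-Lipschitz and vanishes at $0$ and $T$. Furthermore,
$$
|\varphi|=c-d,\qquad-\sum\nolimits_j\nu_j\varphi(s_j)=c\,\mathrm{TV}(u).
$$
Lemma 2.2, then Lemma 2.3 applied to the sets $S-t_i$, and finally (2.1) yield
$$
A_c(u)\ge\int_0^T\varphi f'\ge\sum_i|a_i|\Big(\int d(t_i+x)K(x)\,\mathrm dx-c\Big)\ge\sum_i|a_i|\,(m-c)=A_c(g).
$$

Suppose that equality holds. By Lemma 2.3, every $t_i$ belongs to $S$, so $g$ is constant on each plateau of $u$. By Lemma 2.2, $u=f$ almost everywhere on $\{\operatorname{dist}(\cdot,S)>c\}$. On this set $f=g$, because $c\ge\kappa$. The set contains a subinterval of each plateau of $u$, because $l>2c$. Hence $u=g$. ∎

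Theorems 5.1 and 5.2 give the last row of the table.

Despite the negative term, minimizing $A_c$ is well posed for $0\le c<l/2$ and $T\ge l$. Indeed, $\mathrm{TV}(u)\le2\|u\|_1/l$ on $\mathrm{PC}_l$, so
$$
A_c(u)\ge(1-2c/l)\|u\|_1-\|f\|_1 .
$$
An $L^1$-bounded sequence in $\mathrm{PC}_l$ has a subsequence along which the number of plateaus is fixed and their endpoints and values converge. The limit lies in $\mathrm{PC}_l$, and both terms of $A_c$ converge. Thus a minimizer exists for every $f\in L^1$.

Replacing $f$ by $\tilde f$ changes $A_c$ by at most $\|f-\tilde f\|_1$, uniformly on $\mathrm{PC}_l$. By the same compactness argument, in the situation of Theorem 5.2 the minimizers for perturbed data converge to $g$ in $L^1$ as the perturbation tends to zero in $L^1$.

### 5.3. Identifiability

Finally, we compare these thresholds with the limit for arbitrary reconstruction methods.

**Theorem 5.3.** *(i) If $\kappa\le l/2$, the data $K*g$ determine $g$ among all pairs with $g\in\mathrm{PC}_l$ and $K\in\mathcal K(\kappa)$.*

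*(ii) If $\kappa>l/2$ and $q>1$, there are an interval, two different signals in $\mathcal G$ and two moving averages in $\mathcal U(\kappa)$ which produce the same data.*

*Proof.* (i) We have $g(0)=f(0)$, and $f'=0$ precisely when $g$ is constant. Otherwise let $x_0$ be the leftmost point of the support of $f'=\sum_i a_iK(\cdot-t_i)$. The first summand is supported in $[x_0,x_0+l]$, and all others vanish to the left of $x_0+l$. So the restriction of $f'$ to $(x_0,x_0+l)$ is $a_1K(\cdot-t_1)$. Its integral is $a_1$ and its barycenter is $t_1$. We subtract it from $f'$ and repeat.

(ii) Let $T=(N+3)l$ and $I=(l,(N+2)l)$. For $n\in\{N,N+1\}$, divide $I$ into $n$ equal parts of length $w_n=(N+1)l/n$. Let $g_n$ start at $0$ and rise by $(N+1)h/n$ at the midpoint of each part. In both cases,
$$
(B_{w_n/2}*g_n)'=(h/l)\,\mathbf 1_I ,
$$
and the data vanish at $0$, so they coincide. For large $N$, both signals lie in $\mathcal G$ and both radii are at most $\kappa$. ∎

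For general kernels, the barrier $l/4$ is therefore a limitation of the form (1.3), since the data determine the signal up to twice that radius. For unimodal kernels and $q>1$, no method has a larger threshold than $A_c$.

## 6. Conclusion and future research

We have determined the worst-case range of the blind deconvolution property of the $L^1$-Potts functional for noise-free univariate data, and the exact gain from changing its penalty or its loss. With a convex loss, every nonnegative, nondecreasing penalty on the jump heights suffers from large contrast. A minimal plateau length combined with negative total variation removes this dependence and reaches the threshold of all functionals of the form (1.3).

Two questions remain open. For unimodal kernels, we have computed the thresholds of the $L^1$-Potts functional and of arbitrary methods, but not the intermediate one for general jump penalties with a convex loss. Moreover, our stability statement for $A_c$ is qualitative and covers only small $L^1$ perturbations. Error rates for sampled data with random noise would show how much of its advantage remains in applications.

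## References

[1] A. Weinmann, M. Storath and L. Demaret, *The $L^1$-Potts functional for robust jump-sparse reconstruction*, SIAM J. Numer. Anal. 53 (2015), 644–673; arXiv:1207.4642.

[2] M. Storath, A. Weinmann and M. Unser, *Jump-penalized least absolute values estimation of scalar or circle-valued signals*, Inf. Inference 6 (2017), 225–245.

[3] M. Storath, A. Weinmann and L. Demaret, *Jump-sparse and sparse recovery using Potts functionals*, IEEE Trans. Signal Process. 62 (2014), 3654–3666; arXiv:1304.4373.

[4] R. Choksi and Y. van Gennip, *Deblurring of one dimensional bar codes via total variation energy minimization*, SIAM J. Imaging Sci. 3 (2010), 735–764; arXiv:0910.2494.

[5] D. Perrone and P. Favaro, *A clearer picture of blind deconvolution*, arXiv:1412.0251.

[6] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.

[7] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. 17 (1966), 497–510.

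[8] G. Gilboa, N. Sochen and Y. Y. Zeevi, *Forward-and-backward diffusion processes for adaptive image enhancement and denoising*, IEEE Trans. Image Process. 11 (2002), 689–703.
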